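# The price of scalarization in multivariate stochastic benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multivariate stochastic benchmarking constraints are commonly imposed by requiring second-order dominance for a family of scalarizations. We ask what such a constraint guarantees to a risk-averse decision maker whose preferences lie outside the family. For nonnegative losses with $d$ criteria and $n$ scenarios, the *price* of a family is the factor by which the benchmark must be inflated before every such decision maker accepts every feasible outcome. For $n\ge d$, linear scalarizations have price exactly $d$, and so do weighted Chebyshev scalarizations, even when all nonnegative weights and all reference points are used. Together, the two families have price $O(\sqrt{d\log n}\,\log d)$. The best price among monotone min-biaffine scalarizations with polynomially many pieces is $\Theta(\sqrt{d\log n/\log d})$, for $n$ between a suitable power of $d$ and $\exp(d^{1-\delta})$. For equally likely scenarios it is $\Theta(\sqrt{d(1+\log\log n/\log d)})$, and the range extends to $\exp\exp(d^{1-\delta})$. When $n$ is unrestricted, no fixed number of pieces improves on $d$. For a coherent risk measure of a monotone norm, linear and weighted worst-case constraints together give the factor $\sqrt d$ for every $n$, which is asymptotically exact.

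**Keywords:** stochastic programming; multicriteria; stochastic dominance; increasing convex order; min-biaffine scalarization; coherent risk measures

---

**1. Introduction** A benchmarking constraint requires the random outcome of a decision to be preferable to a reference outcome. When outcomes are vectors, a common approach is to compare their weighted sums, using either second-order stochastic dominance (SSD) or a risk measure (Dentcheva and Ruszczyński, 2009; Homem-de-Mello and Mehrotra, 2009; Noyan and Rudolf, 2013). Noyan and Rudolf (2018) replace weighted sums by *min-biaffine* functions, which are minima of $T$ functions that are affine in the parameters and affine in the outcome. This class covers Chebyshev and achievement scalarizations, and their experiments show that the choice of scalarization affects the optimal decision.

That work leaves open how to judge the protection that a given choice offers. A natural standard is multivariate SSD, under which every decision maker with a nondecreasing concave utility prefers the outcome to the benchmark (see Armbruster and Luedtke, 2015, for linear programming formulations). Scalarized constraints relax this relation. We ask: *by what factor must the losses of the benchmark be inflated before a scalarized constraint implies multivariate SSD, and which scalarizations make this factor small?* We call the factor the price of the scalarization.

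The closest earlier results are qualitative. Comparisons through maxima of a bounded number of affine functions go back to Blackwell (1953). Linear projections do not determine the convex order (see Pinelis, 2025; Guéant, 2026). Whitmeyer and Zhao (2026) study the order generated by Chebyshev functions with arbitrary reference points, and show that it is strictly weaker than the increasing convex order. On the quantitative side, a convexity argument that uses only the marginal distributions gives the factor $d$; Khribch and Chérief-Abdellatif (2026) use it in a related setting. Multiplicative guarantees for scalarizations have also been studied for deterministic problems (Helfrich et al., 2023). We are not aware of any earlier bound below $d$ for the relations considered here.

We show that linear and Chebyshev scalarizations each have price $d$, the same as comparing the criteria one at a time. Their combination is much stronger: its price is $O(\sqrt{d\log n}\,\log d)$ with $n$ scenarios. Our main result determines, up to constants, the best price that monotone min-biaffine functions with polynomially many pieces can achieve. It covers a wide range of $n$, for both arbitrary and equal probabilities. In that range the combination of the two classical families is optimal up to a factor $O(\log^{3/2}d)$. The dependence on $n$ cannot be removed, since for every fixed $T$ the best price tends to $d$ as $n$ grows. All results concern nonnegative losses, and the upper bounds use unrestricted nonnegative weights.

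Square-root bounds are familiar for the approximation of a single norm or set function, through John's ellipsoid and through sketches of valuation functions (Goemans et al., 2009; Badanidiyuru et al., 2012). Our Lemmas 5.1 and 6.1 adapt ideas from that literature, namely greedy covering and nearly disjoint sets. The new difficulty is that a general convex function behaves like a different norm at each level, and separate approximations of the levels add up to too much. Our upper bound shares approximating terms between levels. Our lower bound shows that this sharing is optimal.

Sections 2 and 3 give the definitions and the main theorems. Section 4 treats risk measures of norms. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

**2. Preliminaries** Throughout, $d\ge2$, $[n]=\{1,\dots,n\}$ and $[z]_+=\max(z,0)$. The unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and a maximum over an empty set is zero. A *loss vector* is a random vector in $\mathbb R^d_+$ with finitely many realizations, and smaller values are preferred. The change of sign $\varphi(x)=-\psi(-x)$ turns our scalarizations $\psi$ into those of Noyan and Rudolf (2018).

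**2.1 Preference relations** A *disutility* is a nondecreasing convex function $f:\mathbb R^d\to\mathbb R$. We write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every disutility. This is the increasing convex order, or multivariate SSD for losses. For a family $\Psi$ of scalarizations, we write $X\preceq_\Psi Y$ if

$$\mathbb E[\psi(X)-\eta]_+\le \mathbb E[\psi(Y)-\eta]_+\qquad\text{for all }\psi\in\Psi,\ \eta\in\mathbb R .$$

We call the functions $[\psi-\eta]_+$ the *test functions* of $\Psi$. We use four families, in which the slopes range over $\mathbb R^d_+$ and the intercepts over $\mathbb R$:

- $\mathrm{Lin}$, the linear functions $c^\top x$;
- $\mathrm{Wor}$, the weighted worst-case functions $\max_j c_jx_j$;
- $\mathrm{Che}$, the weighted Chebyshev functions with free reference point, $\max_j(c_jx_j-b_j)$;
- $\Psi_T$, the functions $\max_{t\in[T]}(c_t^\top x-b_t)$.

Each family corresponds to one min-biaffine function with a polyhedral parameter set. Conversely, a min-biaffine function with $T$ pieces that are nondecreasing in the outcome yields a subfamily of $\Psi_T$, whatever its scalarization set. Note that $\mathrm{Lin}\cup\mathrm{Che}\subset\Psi_d$.

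After subtracting its value at the origin, a test function of $\Psi_T$ takes the form

$$F(x)=\max\Big\{-\beta_0,\ \max_{t\in[T]}(c_t^\top x-\beta_t)\Big\},\qquad \beta_0,\dots,\beta_T\ge0,\quad F(0)=0. \tag{1}$$

In particular, $F\ge0$ on $\mathbb R^d_+$.

**2.2 Rare events** The following lemma turns inequalities between expectations into dominance relations.

LEMMA 2.1 *Let $X',Y'$ be loss vectors with $X'\le\mathbf 1$, and let $\tau\ge1$. Let $Y$ be the mixture that equals $\tau Y'+\mathbf 1$ with probability $1/\tau$, and $0$ otherwise.*

(i) *If $\mathbb Eg(X')\le\mathbb Eg(Y')$ for all $g\in\Psi_T$ with zero intercepts, then $X'\preceq_{\Psi_T}Y$.*

(ii) *If this inequality holds for all $g\in\mathrm{Lin}\cup\mathrm{Wor}$, then $X'\preceq_{\mathrm{Lin}\cup\mathrm{Che}}Y$.*

PROOF. Given $F$ as in (1), let $g(x)=\max\{c_t^\top x:\beta_t\le c_t^\top\mathbf 1\}$. On $\mathbb R^d_+$ this function is of the type required by the hypothesis. The omitted pieces are negative on $[0,1]^d$, so $F(X')\le g(X')$. Moreover, $F(\tau Y'+\mathbf 1)\ge\tau g(Y')$. Hence $\mathbb EF(X')\le\mathbb Eg(Y')\le\mathbb EF(Y)$. □

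**3. The Price of Scalarization**

DEFINITION 3.1 *The price $\lambda(\Psi,n)$ is the infimum of those $\lambda>0$ for which $X\preceq_\Psi Y$ implies $X\preceq\lambda Y$, for all loss vectors with at most $n$ realizations each. The price $\lambda^=(\Psi,n)$ is defined in the same way for loss vectors on $n$ equally likely scenarios.*

Clearly $\lambda^=\le\lambda$, and enlarging $\Psi$ cannot increase either price. We first record the baseline.

PROPOSITION 3.1 *Each of $\mathrm{Lin}$, $\mathrm{Che}$ and $\Psi_T$ has price at most $d$. For $n\ge d$ we have $\lambda(\mathrm{Lin},n)=\lambda(\mathrm{Che},n)=d$.*

PROOF. Each of these relations implies the univariate increasing convex order between $X_j$ and $Y_j$. For a disutility $f$, convexity and monotonicity therefore give

$$\mathbb Ef(X)\le\frac1d\sum_j\mathbb Ef(dX_je_j)\le\frac1d\sum_j\mathbb Ef(dY_je_j)\le\mathbb Ef(dY).$$

Let $U$ be uniform on $\{e_1,\dots,e_d\}$. Let $V$ equal $\mathbf 1$ with probability $1/d$, and $0$ otherwise. (Whitmeyer and Zhao, 2026, use a similar pair for $d=2$.) The means agree, and $\sum_j[c_j-\eta]_+\le[\sum_jc_j-\eta]_+$ for $\eta\ge0$. Thus $U\preceq_{\mathrm{Lin}}V$. The disutility $\max_jx_j$ shows that $U\preceq\lambda V$ requires $\lambda\ge d$.

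A test function of $\mathrm{Che}$ in the form (1) satisfies $F(\mathbf 1)=\max_jF(e_j)\le\sum_jF(e_j)$. Thus $V\preceq_{\mathrm{Che}}U$. The disutility $[\mathbf 1^\top x-\lambda]_+$ shows that $V\preceq\lambda U$ requires $\lambda\ge d$. □

The two families rank this pair in opposite ways, which suggests imposing both. From now on, $R=1+\lceil\log_2d\rceil$.

THEOREM 3.1 *For all $d\ge2$ and $n\ge1$,*

$$\lambda(\mathrm{Lin}\cup\mathrm{Che},n)\le60R\sqrt{d(1+\log_2n)},\qquad \lambda^=(\mathrm{Lin}\cup\mathrm{Che},n)\le300R\sqrt{d\big(1+\log_2(2+\log_2n)\big)}.$$

THEOREM 3.2 *Fix $a\ge2$ and $\delta\in(0,1)$. Let $d$ be sufficiently large, $d^2\le T\le d^a$, and $n\ge d^{2a+10}$. The following hold with constants that depend only on $a$ and $\delta$.*

(i) *If $\ln n\le d^{1-\delta}$, then* $\displaystyle\lambda(\Psi_T,n)=\Theta\Big(\sqrt{d\,\frac{\log n}{\log d}}\Big)$.

(ii) *If $\ln\ln n\le d^{1-\delta}$, then* $\displaystyle\lambda^=(\Psi_T,n)=\Theta\Big(\sqrt{d\Big(1+\frac{\log\log n}{\log d}\Big)}\Big)$.

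The lower bounds pass to subfamilies, so they apply to every monotone min-biaffine scalarization with at most $d^a$ pieces. In the stated ranges, none of these improves on Theorem 3.1 by more than a factor $O(\log^{3/2}d)$.

THEOREM 3.3 *For all integers $d\ge2$, $T\ge1$ and $M\ge T+2$,*
$$\lambda(\Psi_T,2M^d)\ge\Big(1-\frac T{M-1}\Big)d .$$
*Consequently, $\lambda(\Psi_T,n)\to d$ as $n\to\infty$, for every fixed $d$ and $T$.*

**4. Risk Measures of Norms** We begin with a case in which the number of scenarios plays no role. A norm $h$ is *monotone* if $|x|\le|y|$ componentwise implies $h(x)\le h(y)$.

THEOREM 4.1 *Let $\rho$ be a monotone convex functional on the random variables of a finite probability space, such as a coherent risk measure of losses. Suppose that loss vectors $X,Y$ satisfy $\rho(\psi(X))\le\rho(\psi(Y))$ for all $\psi\in\mathrm{Lin}\cup\mathrm{Wor}$. Then*
$$\rho(h(X))\le\rho\big(\sqrt d\,h(Y)\big)\qquad\text{for every monotone norm }h.$$
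*For any fixed $\kappa<1$ and all large $d$, the factor $\sqrt d$ cannot be replaced by $\kappa\sqrt d$, even when $\rho=\mathbb E$ and $X\preceq_{\mathrm{Lin}\cup\mathrm{Che}}Y$.*

PROOF. On $\mathbb R^d_+$ we have $h(x)=\max_{q\in Q}q^\top x$, where $Q$ is the nonnegative part of the dual unit ball. As in the factorization of Lozanovskii (1969), let $q^*$ maximize $\sum_j\ln q_j$ over $Q$. The optimality condition gives $\sum_jq_j/q_j^*\le d$ for all $q\in Q$. Since $q_j\le h(e_j)$, the Cauchy–Schwarz inequality yields

$$(q^\top x)^2\le\Big(\sum_j\frac{q_j}{q_j^*}\Big)\Big(\sum_jq_jq_j^*x_j^2\Big)\le d\,(q^{*\top}x)\max_jh(e_j)x_j .$$

Set $\psi_1(x)=\sqrt d\,q^{*\top}x$ and $\psi_2(x)=\sqrt d\max_jh(e_j)x_j$. On $\mathbb R^d_+$ we then have $h\le(\psi_1+\psi_2)/2$ and $\psi_1,\psi_2\le\sqrt d\,h$. Therefore

$$\rho(h(X))\le\frac{\rho(\psi_1(X))+\rho(\psi_2(X))}2\le\frac{\rho(\psi_1(Y))+\rho(\psi_2(Y))}2\le\rho\big(\sqrt d\,h(Y)\big).$$

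The last assertion is proved in Appendix A. □

For coherent $\rho$ the weights can be restricted to the unit simplex. The hypothesis then consists of the two types of constraint that Noyan and Rudolf (2018) compare in their computational study.

**5. Upper Bounds** We derive the upper bounds from a deterministic approximation theorem.

THEOREM 5.1 *Let $f$ be the maximum of finitely many functions $[q^\top x-b]_+$ with $q\ge0$ and $b\ge0$, where the intercepts $b$ take at most $k$ distinct values. There is a finite nonnegative combination $g$ of test functions of $\Psi$ such that*
$$f(x)\le g(x)\le f(\lambda x)\qquad\text{for all }x\in\mathbb R^d_+$$
*in each of the following cases:*

(i) $\Psi=\mathrm{Lin}\cup\mathrm{Che}$ *and* $\lambda=60R\sqrt{d(1+\log_2k)}$;

(ii) $\Psi=\Psi_T$ *and* $\lambda=85\sqrt{d(1+\log_Bk)}$, *where $B\ge2$ is an integer and $T\ge(B-1)R(2d)^{3/2}$.*

**5.1 Two combinatorial lemmas** The first lemma handles slopes that lie in a fixed box.

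LEMMA 5.1 *Let $q_1,\dots,q_N\ge0$ be supported on a set $W$ of at most $w$ coordinates. Suppose that $q_{uj}\le c_j$ for all $u$ and all $j\in W$, where $c_j>0$. Then there is a set $U\subset[N]$ with $|U|\le\sqrt w$ such that, for all $u\in[N]$ and $x\ge0$,*
$$q_u^\top x\le\sum_{u'\in U,\ u'\le u}q_{u'}^\top x+\sqrt w\,\max\{c_jx_j:q_{uj}>0\}.$$

PROOF. Scan the vectors in order, and let $A$ be the sum of those selected so far. Select $q_u$ if $\sum_{j\in W}[q_{uj}-A_j]_+/c_j>\sqrt w$. Each selection increases $\sum_{j\in W}\min(A_j/c_j,1)$ by more than $\sqrt w$, and this sum never exceeds $w$. Hence $|U|\le\sqrt w$. The inequality is trivial for a selected vector. For any other vector it follows from $q_u^\top x\le A^\top x+\sum_j[q_{uj}-A_j]_+x_j$. □

The second lemma determines which terms are shared between levels. A family $\Gamma$ of intervals is *alive* at $i$ if one of its members contains $i$. Its *width* $w_\Gamma$ is the largest number of its members that share a point. Repeated intervals are allowed.

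LEMMA 5.2 *Let $B\ge2$ be an integer and $L=1+\lfloor\log_Bk\rfloor$. A family of nonempty intervals of $[k]$ with width at most $D$ can be partitioned into clusters $\Gamma$ such that:*

(a) *for each cluster, some set of at most $B-1$ points meets all its members;*

(b) *$\sum_{\Gamma\text{ alive at }i}\sqrt{w_\Gamma}\le5\sqrt{DL}$ for every $i\in[k]$.*

PROOF. We first group the intervals as in an interval tree. The *level* of an interval is the largest $\ell$ such that it contains a multiple of $B^\ell$, so $0\le\ell<L$. An interval of level $\ell$ lies strictly between two consecutive multiples of $B^{\ell+1}$. Put intervals in the same group if they have the same level and the same pair of multiples. The $B-1$ intermediate multiples of $B^\ell$ meet every member of the group. At most $L$ groups are alive at any point.

Within a group $G$, let $P_1$ be a minimal subfamily with the same union as $G$. Remove it and repeat, obtaining $P_2,P_3,\dots$. Among three intervals with a common point, one is contained in the union of the other two. Hence each $P_t$ has width at most two. Also, if $P_t$ is alive at $i$, then so are $P_1,\dots,P_{t-1}$.

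The clusters are the nonempty families $\Gamma_r=\bigcup_{2^r\le t<2^{r+1}}P_t$ for $r\ge0$. They satisfy (a), and $\Gamma_r$ has width at most $2^{r+1}$. If $D_G$ members of $G$ contain $i$, then $\Gamma_r$ can be alive at $i$ only when $2^r\le D_G$. The contribution of $G$ to (b) is thus at most
$$\sum_{r:\,2^r\le D_G}2^{(r+1)/2}\le5\sqrt{D_G}.$$
Since $\sum_GD_G\le D$, the Cauchy–Schwarz inequality gives (b). □

**5.2 Proof of Theorem 5.1** Write
$$f(x)=\max_u[q_u^\top x-b_{t(u)}]_+,\qquad0\le b_1\le\dots\le b_k,$$
with $t(u)$ nondecreasing in $u$. We think of $t(u)$ as the time at which piece $u$ arrives. Let
$$h_i(x)=\max\{q_u^\top x:t(u)\le i\},\qquad m_j(i)=h_i(e_j).$$
For $x\ge0$ these are nondecreasing in $i$, and $m_j(i)x_j\le h_i(x)$.

*Step 1: Epochs.* Let $\kappa=2$ in case (i), and $\kappa=d$ in case (ii). For $e=(j,r)\in[d]\times\mathbb Z$, put $j(e)=j$, $v_e=\kappa^r$, and
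$$I_e=\{i\in[k]:v_e/\kappa<m_j(i)\le v_e\},\qquad J_e=\{i\in[k]:v_e/\kappa<m_j(i)\le dv_e\}.$$
Call $e$ an *epoch* if $I_e$ is nonempty. Then $I_e\subset J_e$ are intervals with the same first element $i_e$.

The epoch has *expired* at time $i$ if $i\ge i_e$ and $i\notin J_e$. In that case $v_e<m_{j(e)}(i)/d$. Summing a geometric series in each coordinate gives

$$\sum_{e\text{ expired at }i}v_ex_{j(e)}\le\frac2d\sum_jm_j(i)x_j\le2h_i(x). \tag{2}$$

*Step 2: Clusters.* We partition the epochs by applying Lemma 5.2 to the intervals $J_e$.

In case (i), treat each residue class of $r$ modulo $R$ separately. Within a class, intervals of the same coordinate are disjoint, so the lemma applies with $D=d$ and $B=2$. Set $S=10R\sqrt{dL}$.

In case (ii), each time belongs to at most two intervals of each coordinate, so the lemma applies with $D=2d$. Set $S=10\sqrt{2dL}$.

In both cases $6S\le\lambda$, and

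$$\sum_{\Gamma\text{ alive at }i}2\sqrt{w_\Gamma}\le S\qquad\text{for all }i\in[k]. \tag{3}$$

Define $q_u^\Gamma$ by keeping coordinate $j$ of $q_u$ if $t(u)\in I_e$ for some $e\in\Gamma$ with $j(e)=j$, and setting it to zero otherwise. Then $q_u$ is the sum of the vectors $q_u^\Gamma$ over the clusters alive at $t(u)$.

*Step 3: Approximating one cluster.* Put $\beta_i=b_i/S$. For $x\ge0$, let $K=K(x)$ be the largest $i$ with $2h_i(x)>\beta_i$. If there is none, let $K=0$ and $h_0=0$. For a cluster $\Gamma$ of width $w$, we construct a nonnegative combination $g_\Gamma$ of test functions such that, for all $x\ge0$,

$$g_\Gamma(x)\ge(q_u^\Gamma)^\top x-2\sqrt w\,\beta_{t(u)}\quad\text{for all }u, \tag{4}$$
$$g_\Gamma(x)\le3\sqrt w\,h_K(x), \tag{5}$$
$$g_\Gamma(x)\le2\sqrt w\sum_{e\in\Gamma:\ i_e\le K}v_ex_{j(e)}. \tag{6}$$

*Case (i).* The intervals of $\Gamma$ share a point, so $\Gamma$ consists of $w$ epochs with distinct coordinates. Apply Lemma 5.1 to the vectors $q_u^\Gamma$ with the bounds $v_e$, and set
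$$g_\Gamma(x)=\sum_{u\in U}\big[(q_u^\Gamma)^\top x-\beta_{t(u)}\big]_++\sqrt w\,\max_{e\in\Gamma}\big[v_ex_{j(e)}-\beta_{i_e}\big]_+ .$$
This combines linear test functions with one Chebyshev test function. If coordinate $j(e)$ of $q_u^\Gamma$ is positive, then $i_e\le t(u)$. Hence Lemma 5.1 and the monotonicity of $\beta_i$ give (4).

Next, $(q_u^\Gamma)^\top x\le h_{t(u)}(x)$ and $v_ex_{j(e)}\le2h_{i_e}(x)$. Therefore all terms with $t(u)>K$ or $i_e>K$ vanish. The same two inequalities, applied to the remaining terms, give (5). Each remaining bracket is also at most the sum appearing in (6), which proves (6).

*Case (ii).* For $e\in\Gamma$ and $i\in I_e$, define the *cap* as the smallest of $v_e,v_e/2,v_e/4,\dots$ that is at least $m_{j(e)}(i)$. The cap is at most $v_e$ and less than $2m_{j(e)}(i)$. The interval $I_e$ splits into at most $R-1$ *steps* on which the cap is constant. For a step $s$, denote its coordinate, cap and first time by $j(s)$, $c_s$ and $i_s$.

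Cut $\bigcup_{e\in\Gamma}I_e$ at both ends of every step. This produces at most $R|\Gamma|$ intervals, which we call *phases*. The vectors $q_u^\Gamma$ arriving in one phase are supported on a fixed set of at most $w$ coordinates, and are bounded by fixed caps. Apply Lemma 5.1 separately in each phase. For a selected index $u$, let $A_u$ be the sum of the vectors selected in its phase up to and including $u$. Set
$$g_\Gamma(x)=\max_{u\text{ selected}}\big[A_u^\top x-\sqrt w\,\beta_{t(u)}\big]_++\sqrt w\,\max_s\big[c_sx_{j(s)}-\beta_{i_s}\big]_+ .$$

By Lemma 5.2(a), $|\Gamma|\le(B-1)w$. Each maximum therefore has at most $R|\Gamma|\sqrt w\le T$ pieces, and is a test function of $\Psi_T$.

If $t(u)$ lies in no phase, then $q_u^\Gamma=0$ and (4) is trivial. Otherwise (4) follows from Lemma 5.1, using the last selected index $u'\le u$ of that phase, if there is one. We also have $A_u^\top x\le\sqrt w\,h_{t(u)}(x)$ and $c_sx_{j(s)}\le2h_{i_s}(x)$. Thus terms that arrive after $K$ vanish, and (5) follows. Finally, $A_u$ is a sum of at most $\sqrt w$ vectors $q_{u'}^\Gamma$ with $u'\le u$, and the caps of $e$ are at most $v_e$. This gives (6).

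*Step 4: Summation.* Let $g=\sum_\Gamma g_\Gamma$. Summing (4) over the clusters alive at $t(u)$ and using (3) gives $g(x)\ge q_u^\top x-b_{t(u)}$. Since $g\ge0$, we obtain $g\ge f$.

If $K=0$, then $g(x)=0$ by (5). Suppose that $K\ge1$. By (3) and (5), the clusters alive at $K$ contribute at most $\frac32Sh_K(x)$. In every other cluster, all epochs with $i_e\le K$ have expired. Each cluster is alive at some time, so $2\sqrt{w_\Gamma}\le S$. By (2) and (6), these other clusters contribute at most $2Sh_K(x)$. Since $b_K<2Sh_K(x)$, we conclude that
$$g(x)\le\tfrac72Sh_K(x)\le6Sh_K(x)-b_K\le f(6Sx)\le f(\lambda x).\qquad\square$$

**5.3 Proof of Theorem 3.1 and of the upper bounds in Theorem 3.2** Let $X\preceq_\Psi Y$, and let $f_0$ be a disutility with $f_0(0)=0$. At each realization $x_u$ of $X$, choose a supporting affine function $q_u^\top x-b_u'$ of $f_0$. Then $q_u\ge0$ and $b_u'\ge0$.

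*Arbitrary probabilities.* The function $f(x)=\max_u[q_u^\top x-b_u']_+$ is at most $f_0$ on $\mathbb R^d_+$, and agrees with $f_0$ at each $x_u$. Theorem 5.1 with $k=n$ gives
$$\mathbb Ef_0(X)=\mathbb Ef(X)\le\mathbb Eg(X)\le\mathbb Eg(Y)\le\mathbb Ef_0(\lambda Y).$$

*Equal probabilities.* We may assume that $\mu=\mathbb Ef_0(X)>0$. Discard the realizations with $f_0(x_u)<\mu/2$; those that remain contribute at least $\mu/2$ to the expectation. For each remaining $u$, let $b_u$ be the largest of $\mu/2,\mu,2\mu,\dots$ that does not exceed $f_0(x_u)$. Since $f_0(x_u)\le n\mu$, at most $k=2+\lfloor\log_2n\rfloor$ values occur.

Put $\theta_u=\min(1,b_u/b_u')$, with $\theta_u=1$ if $b_u'=0$. Let $f(x)=\max_u[\theta_uq_u^\top x-b_u]_+$, so that $f\le f_0$ on $\mathbb R^d_+$. Since $q_u^\top x_u=f_0(x_u)+b_u'\ge\max(b_u,b_u')$, we have $\theta_uq_u^\top x_u\ge b_u$. Hence $f(5x_u)\ge4b_u\ge2f_0(x_u)$. Our families are closed under scaling of the argument, so
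$$\mu\le\mathbb Ef(5X)\le\mathbb Eg(5X)\le\mathbb Eg(5Y)\le\mathbb Ef_0(5\lambda Y).$$

Case (i) of Theorem 5.1 now proves Theorem 3.1. For Theorem 3.2, use case (ii) with $B=\lceil d^{1/4}\rceil$, which is admissible when $T\ge d^2$ and $d$ is large. □

**6. Lower Bounds** We start from a gap for positively homogeneous functions and amplify it along a tree.

DEFINITION 6.1 *A seed for $\Psi_T$ of dimension $d_0$, size $N$ and gap $\gamma$ consists of loss vectors $X',Y'$ in $\mathbb R^{d_0}_+$, each with at most $N$ realizations, and a finite maximum $h$ of linear functions with nonnegative coefficients. We require that*
$$X'\le\mathbf 1,\qquad\mathbb Eh(X')\ge\gamma,\qquad h(Y')\le1,$$
*and that $\mathbb Eg(X')\le\mathbb Eg(Y')$ for all $g\in\Psi_T$ with zero intercepts.*

**6.1 Amplification**

PROPOSITION 6.1 *Suppose that such a seed exists. Let $L\ge1$ and $M\ge T+2$ be integers, and let $d\ge d_0L$. Then*
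$$\lambda(\Psi_T,2M^LN)\ge\Big(1-\frac T{M-1}\Big)L\gamma .$$

PROOF. *Construction.* Fix $\lambda>0$ and $\varepsilon\in(0,1)$. Form $L$ blocks of $d_0$ coordinates, and write $x^{(\ell)}$ for block $\ell$ of $x$. Any other coordinates are set to zero.

Take the complete $M$-ary tree of depth $L$, and number its nonroot nodes $1,\dots,V$ in depth-first preorder. Let $\ell(v)$ be the depth of $v$, and put $\pi_v=M^{-\ell(v)}$ and $\sigma_v=\varepsilon^{-v}$. For $v=1,\dots,V$ in turn, define

$$r_v=2\lambda\max\{\tau_w:w<v,\ w\text{ a leaf}\},\qquad\alpha_v=1+r_v/\varepsilon,\qquad\tau_v=1+\sigma_v\alpha_vh(\mathbf 1)/\varepsilon . \tag{7}$$

These sequences are nondecreasing. Let $X_v$ equal $\alpha_vX'$ in block $\ell(v)$, and zero elsewhere. For a leaf $w$, define $Y_w$ by
$$Y_w^{(\ell(v))}=\frac{\tau_w}{\sigma_v}Y'+\alpha_v\mathbf 1\qquad\text{for each node }v\text{ on the path to }w,\text{ including }w.$$

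Put $\theta=(1-\varepsilon)(1-\frac T{M-1})$ and $\zeta=\theta/(2L)$. Let $X$ be the mixture of the $X_v$ with weights $\zeta\pi_v/(\sigma_v\alpha_v)$. Let $Y$ be the mixture of the $Y_w$ with weights $\zeta\pi_w/(\theta\tau_w)$. Each list of weights sums to at most $1/2$, and the remaining mass is placed at the origin. Since $V<2M^L$, both vectors have at most $2M^LN$ realizations.

*The relation $X\preceq_{\Psi_T}Y$ holds.* Let $F$ be as in (1). Call piece $t$ *active* at $v$ if $\beta_t\le\alpha_v\mathbf 1^\top c_t^{(\ell(v))}$. Call it *new* at $v$ if $v$ is the first node of depth $\ell(v)$ at which it is active. Set
$$g_v(z)=\max\{z^\top c_t^{(\ell(v))}/\sigma_v:t\text{ is new at }v\},\qquad G_v=\mathbb Eg_v(Y').$$

A piece that is not active at $v$ is negative at $X_v$. An active piece is new at some $u\le v$ of the same depth, and its value at $X_v$ is at most $\alpha_v\sigma_ug_u(X')$. Hence
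$$\frac{F(X_v)}{\sigma_v\alpha_v}\le\sum_{u\le v,\ \ell(u)=\ell(v)}\varepsilon^{v-u}g_u(X').$$
Summing the geometric series and using the seed inequality gives

$$\mathbb EF(X)\le\frac\zeta{1-\varepsilon}\sum_v\pi_vG_v. \tag{8}$$

If $v$ lies on the path to $w$, the term $\alpha_v\mathbf 1$ offsets the intercept of every piece active at $v$. Thus $F(Y_w)\ge\tau_wg_v(Y')$.

Mark the nodes at which some piece is new. Unmarked nodes have $G_v=0$, and each depth contains at most $T$ marked nodes. Among the leaves below a marked node, the fraction whose path contains a deeper marked node is therefore at most
$$T(M^{-1}+M^{-2}+\cdots)=\frac T{M-1}.$$
Using the deepest marked node on each path, we obtain
$$\mathbb EF(Y)\ge\frac\zeta\theta\Big(1-\frac T{M-1}\Big)\sum_v\pi_vG_v .$$
The right-hand side equals that of (8), as required.

*A separating disutility.* Let
$$f(x)=\max_v\sigma_v\big[h(x^{(\ell(v))})-r_v\big]_+ .$$
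Since $r_v\le\varepsilon\alpha_v$ and $\sum_v\pi_v=L$, we have $\mathbb Ef(X)\ge\zeta L(\gamma-\varepsilon)$.

For $v$ on the path to $w$, sublinearity of $h$ and (7) give
$$\sigma_vh\big(Y_w^{(\ell(v))}\big)\le(1+\varepsilon)\tau_w .$$
As $\sigma_v\ge1$, the terms of $f(\lambda Y_w)$ with index $u>w$ vanish by the choice of $r_u$. If $u\le w$, then the node $v$ of depth $\ell(u)$ on the path to $w$ satisfies $u\le v$, so $\sigma_u\le\sigma_v$. Thus $f(\lambda Y_w)\le\lambda(1+\varepsilon)\tau_w$, and $\mathbb Ef(\lambda Y)\le\zeta\lambda(1+\varepsilon)/\theta$.

It follows that $\mathbb Ef(X)>\mathbb Ef(\lambda Y)$ whenever

$$\lambda(1+\varepsilon)<\theta L(\gamma-\varepsilon). \tag{9}$$

Letting $\varepsilon\to0$ proves the proposition. □

PROOF OF THEOREM 3.3. Use the seed $X'=Y'=1$, $h(x)=x$, for which $d_0=N=\gamma=1$, and take $L=d$. Proposition 3.1 supplies the upper bound. □

**6.2 A seed from polynomial codes** We use the graphs of low-degree polynomials, the nearly disjoint sets of Kautz and Singleton (1964).

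LEMMA 6.1 *Let $p\ge17$ be a prime, and suppose that $s=7+\lceil\log_pT\rceil<p$. There is a seed for $\Psi_T$ of dimension $p^2$, size $N=p^{s+1}$ and gap $p/(6s)$. Its probabilities are multiples of $1/N$, and $h(\mathbf 1)\le p$.*

PROOF. Let $U$ be the incidence vector of the graph of a uniformly chosen polynomial of degree at most $s$ over $\mathbb F_p$. It has $N$ possible values, each with $p$ ones. Distinct values have inner product at most $s$, and each coordinate of $U$ has mean $1/p$.

Assign independent uniform signs $\chi(u)$ to these values, and put $\Delta(g)=N^{-1}\sum_u\chi(u)g(u)$. Consider $g\in\Psi_T$ with zero intercepts, scaled so that its largest coefficient is one. Then $0\le g(U)\le p$ and $\mathbb Eg(U)\ge1/p$.

Rounding the coefficients up to multiples of $1/(4p^2)$ changes $g(U)$ by at most $1/(4p)$, and produces one of at most $(4p^2+1)^{p^2T}$ functions. For each of these, Hoeffding's inequality gives
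$$\mathbb P\big(|\Delta|>1/(4p)\big)\le2e^{-N/(32p^4)}\le2e^{-p^4T/32}.$$
For $p\ge17$ we have $p^2/32>1+\ln(4p^2+1)$. A union bound therefore yields signs such that $|\Delta(g)|\le1/(2p)\le\mathbb Eg(U)/2$ for all the scaled functions $g$. After reversing all signs if necessary, at least half of them are positive.

Set
$$X'=U\,1_{\{\chi(U)=1\}},\qquad Y'=3U\,1_{\{\chi(U)=-1\}},\qquad h(x)=\frac1{3s}\max_{\chi(u)=1}u^\top x.$$
The bound on $\Delta$ gives $\mathbb Eg(X')\le\mathbb Eg(Y')$. The inner products give $h(Y')\le1$ and $\mathbb Eh(X')\ge p/(6s)$. □

**6.3 Proof of the lower bounds in Theorem 3.2** We may assume that $T=\lfloor d^a\rfloor$. Put $M=2T+1$. For an integer $L$ with $1\le L\le d^{1-\delta}$, choose a prime $p$ between $\frac12\sqrt{d/L}$ and $\sqrt{d/L}$. Since $p\ge d^{\delta/2}/2$, the number $s$ is bounded in terms of $a$ and $\delta$ for large $d$. Lemma 6.1 then provides a seed with

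$$d_0L\le d,\qquad N\le p^9T\le d^{a+9/2},\qquad\gamma\ge1,\qquad L\gamma=\Omega(\sqrt{dL}). \tag{10}$$

*Part (i).* Take $L=\lfloor\ln n/(2\ln M)\rfloor$. Then $1\le L\le d^{1-\delta}$ and $L=\Theta(\log n/\log d)$. Moreover, $2M^LN\le2\sqrt n\,d^{a+9/2}\le n$. Proposition 6.1 gives $\lambda(\Psi_T,n)\ge L\gamma/2$, as required.

*Part (ii).* We first describe a rounding step. Suppose that $X\preceq_{\Psi_T}Y$ and $\mathbb Ef(X)>\mathbb Ef(\lambda Y)$ for a disutility with $f(0)=0$. Suppose also that $\mathbb P(Y\ne0)\le1/2$, and that every nonzero realization of either vector has probability at least $1/n$.

Round these probabilities to multiples of $1/n$, downward for $X$ and upward for $Y$, and adjust the mass at the origin. By (1), the resulting vectors satisfy $\tilde X\preceq_{\Psi_T}\tilde Y$. Each rounded probability changes by a factor of at most two, so convexity gives
$$\mathbb Ef(\tilde X)\ge\tfrac12\mathbb Ef(X)>\tfrac12\mathbb Ef(\lambda Y)\ge\mathbb Ef(\lambda\tilde Y/4).$$
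Hence $\lambda^=(\Psi_T,n)\ge\lambda/4$.

If $\ln n<M^3$, then $\log\log n=O(\log d)$, and it suffices to prove the bound $\Omega(\sqrt d)$. Take the seed for $L=1$ and apply Lemma 2.1(i) with $\tau=p$. Then $\mathbb Eh(Y)\le2$, and all nonzero realizations have probability at least $1/(pN)\ge1/n$. Rounding with $f=h$ gives $\lambda^=(\Psi_T,n)\ge\gamma/8$.

Otherwise, take $L=\lfloor\ln\ln n/(3\ln M)\rfloor$, so that $1\le L\le d^{1-\delta}$. Use the construction of Proposition 6.1 with $\varepsilon=1/2$ and $\lambda=L\gamma/13$. These values satisfy (9). Since $\lambda\le d$ and $h(\mathbf 1)\le d$, each step of (7) increases the parameters by a factor $O(2^Vd^2)$. As $d\le V<2M^L$, all nonzero realizations have probability at least $\exp(-O(M^{2L}))$. For large $d$ this exceeds $\exp(-M^{3L})\ge1/n$. Rounding gives $\lambda^=(\Psi_T,n)\ge L\gamma/52$, and (10) completes the proof. □

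**7. Conclusions** For nonnegative losses, neither linear nor Chebyshev scalarization alone improves the worst-case guarantee of componentwise dominance. In the ranges of Theorem 3.2, their combination is within a polylogarithmic factor of the best monotone min-biaffine scalarization with polynomially many pieces. The optimal guarantee depends on $\log n$ for arbitrary probabilities, but only on $\log\log n$ for equally likely scenarios.

These are worst-case results, and the tree instances involve very rare, very large losses. The constants in Theorem 3.1 improve on $d$ only in high dimensions, whereas Theorem 4.1 applies with no such loss for every $d$. We have not determined the exact logarithmic factor for $\mathrm{Lin}\cup\mathrm{Che}$, or the price of scalarizations with superpolynomially many pieces.

**Appendix A. Sharpness in Theorem 4.1** Let $p$ be the largest prime with $p^2\le d$, so that $p=(1-o(1))\sqrt d$. Identify $p^2$ of the coordinates with the points of $\mathbb F_p^2$, and consider the $p^2$ nonvertical lines. Each point lies on $p$ of these lines, and two points lie on at most one. By the Cauchy–Schwarz inequality, the number $N(W)$ of lines meeting a nonempty set $W$ satisfies
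$$N(W)\ge\frac{(p|W|)^2}{p|W|+|W|^2}=\frac{p^2|W|}{p+|W|}.$$

Fix an integer $m\ge2$, and put $\varepsilon=1/m$. Color the lines red or blue independently and uniformly. If $|W|\le mp$, then $N(W)\ge p|W|/(m+1)$. By Hoeffding's inequality, both colors occur between $(1-\varepsilon)N(W)/2$ and $(1+\varepsilon)N(W)/2$ times among the lines meeting $W$, except with probability at most $2e^{-\varepsilon^2N(W)/2}$. There are at most $p^{2r}$ sets of size $r$. For large $p$, a union bound therefore yields a coloring that is balanced in this sense for all such $W$, and also for the set of all lines.

A larger set $W$ contains a subset of size $mp$, which meets at least $p^2/(1+\varepsilon)$ lines. Consequently, every set meets at most $\theta$ times as many red lines as blue lines, where $\theta=(1+\varepsilon)^2/(1-\varepsilon)$.

Let $U$ be the incidence vector of a uniformly chosen line, and set
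$$X'=U\,1_{\{U\text{ red}\}},\qquad Y'=\theta U\,1_{\{U\text{ blue}\}}.$$
Singletons $W$ give $\mathbb Eg(X')\le\mathbb Eg(Y')$ for $g\in\mathrm{Lin}$. Integrating over the sets $W=\{j:c_j>z\}$ for $z\ge0$ gives the same inequality for $g\in\mathrm{Wor}$. Lemma 2.1(ii) now provides $Y$ with $X'\preceq_{\mathrm{Lin}\cup\mathrm{Che}}Y$.

The monotone norm
$$h(x)=\max\Big\{\|x\|_\infty,\ \max_{u\text{ red}}u^\top|x|\Big\}$$
equals $p$ on red lines and $1$ on blue lines. Hence
$$\mathbb Eh(X')\ge\frac{(1-\varepsilon)p}2,\qquad\mathbb Eh(Y)\le\frac{\theta(1+\varepsilon)}2+\frac p\tau .$$
With $\tau=p/\varepsilon$, the ratio of these expectations is at least $(1-O(\varepsilon))p$. It exceeds $\kappa\sqrt d$ when $\varepsilon$ is small and $d$ is large. □
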